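# Non-Negative Matrix Factorization of Randomly Oriented Low-Contrast Data: Asymptotic Error and Spontaneous Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic optimal value of Euclidean non-negative matrix factorization (NMF) for $m\times n$ data, $m\le n\le m^{O(1)}$, consisting of a constant background and a low-contrast fluctuation. The fluctuation has arbitrary singular values and uniformly random singular vectors. Suppose the contrast tends to zero more slowly than every negative power of the number $r$ of basis functions. Up to a vanishing fraction of the variance, the optimal error is then the squared distance from $\sqrt{1-r/m}$ times the fluctuation to the nuclear-norm ball of radius $M\log r$, where $M$ is the norm of the background.

For $r\le m^{1-c}$, fixed lower bounds below one on Hoyer's sparseness leave this law unchanged, while fixed upper bounds in $(0,1)$ on both factors replace $\log r$ by an explicit constant. Without upper bounds, and when the radius of the ball is binding in a quantitative sense, almost all mass of every near-optimal factorization lies in parts whose two factors have sparseness $1-r^{-1/4+o(1)}$. For white noise with comparable dimensions, we locate the onset of sparsity, within a logarithmic factor, at $\sqrt m$ divided by the contrast.

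**Keywords:** non-negative matrix factorization, sparsity, second-order cones, nuclear norm, random matrices

## 1. Introduction

*Non-negative matrix factorization (NMF)* owes much of its popularity to the observation that its factors come out sparse (Lee and Seung, 1999). Hoyer (2004) proposed to prescribe their sparseness. Heiler and Schnörr (2006) extended this to intervals, described the constraints by second order cones, and derived local optimization methods. Three questions remain behind this work: how well can NMF fit given data, what do sparseness constraints cost, and why should optimal factors be sparse when nothing requires it?

These questions concern the global optimum, which is NP-hard to compute (Vavasis, 2009), even at rank two (Vandaele, 2026). Recovery results assume that the data were generated from sparse non-negative factors (Donoho and Stodden, 2004; Arora et al., 2012). Sharp asymptotics on random matrices are known for a single non-negative component (Montanari and Richard, 2016). We know of no corresponding result for a growing number of components.

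We answer the three questions for low-contrast data with randomly oriented principal axes, in the regimes stated in Section 2. No parts are planted in such data. We show that non-negativity acts as a bound on the nuclear norm of the fitted fluctuation. The bound is the norm of the background multiplied by the Gaussian widths of two sparseness cones. Sparser factors therefore *enlarge* the set of fluctuations that can be fitted. Sparsity is limited by the need to cover the background with $r$ parts, and the balance between these effects determines the error and the sparseness.

Several ingredients have precedents. Non-negativity acts as an implicit $\ell_1$ penalty in regression (Slawski and Hein, 2013). Testing all non-negative rank-one matrices against one dual matrix is a standard method for bounding the non-negative rank (Fawzi and Parrilo, 2015; Rothvoß, 2017). The logarithm of that rank is related to the common information of Wyner (1975), see Braun et al. (2017), and the Gaussian case (e.g., Sula and Gastpar, 2021) suggests the radius $M\log r$. Our construction is related to the spherical-cap protocol of Raz (1999) and to positive random features (Choromanski et al., 2021).

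**Organization.** Section 2 states the problems and results. Section 3 relates sparseness cones to random rotations. Section 4 constructs factorizations, and Section 5 proves their asymptotic optimality. White noise is treated in Section 6, and Section 7 concludes.

**Notation.** The all-ones vector is $e$, and $|x|$ is the Euclidean norm. We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $|A|_p$ for the entrywise $\ell_p$-norm. The letter $g$ denotes a standard Gaussian variable or vector. The *parts* of $WH$ are the matrices $W_{\bullet k}H_{k\bullet}$. Logarithms are natural, and $C$ denotes constants. Limits of random quantities are in probability, $O_P$ means bounded in probability, and "w.h.p." means with probability tending to one.

## 2. The NMF Problems and Their Asymptotic Values

This section introduces the data model and states the results. The proofs occupy Sections 3 to 6.

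### 2.1 Assumptions

The data matrix is

$$V=\mu ee^\top+Z,\qquad Z=USO^\top ,$$

where $\mu>0$ and $S$ is a deterministic $m\times n$ diagonal matrix with entries $s_1\ge\dots\ge s_m\ge0$. Put

$$M=\mu\sqrt{mn},\qquad F=\|Z\|_F>0,\qquad \sigma=F/\sqrt{mn}.$$

We consider sequences of problems satisfying the following assumptions.

1. $U\in SO(m)$ and $O\in SO(n)$ are independent and uniformly distributed.
2. $r\to\infty$ and $r\le m\le n\le m^{O(1)}$.
3. The *contrast* $\sigma/\mu=F/M$ tends to zero.

Using the full orthogonal groups changes nothing, since a reflection can be absorbed by swapping two rows or columns of $V$. Conditioning on the singular values then covers Gaussian samples whose covariance has uniformly random eigenvectors. We do not need $V\ge0$, but by Lemma 6 it holds w.h.p. if $\sigma\log n=o(\mu)$.

The results involve

$$D(Z,B)=\min\{\|Z-Y\|_F^2:\ \|Y\|_*\le B\}.$$

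The minimizer $Y_B$ replaces each $s_j$ by $(s_j-\theta)_+$, where $\theta\ge0$ is the least number with $\sum_j(s_j-\theta)_+\le B$. The residual $R=Z-Y_B$ and the *gain* $G=F^2-D(Z,B)$ satisfy

$$\|R\|\le\theta,\qquad \langle R,Y_B\rangle=\theta B,\qquad G=\|Y_B\|_F^2+2\theta B. \tag{1}$$

### 2.2 Unconstrained NMF

Let

$$f(r)=\inf\{\|V-WH\|_F^2:\ W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}\}. \tag{2}$$

**Theorem 1** *Under the assumptions of Section 2.1, if $\log(M/F)=o(\log r)$, then*

$$f(r)=D\Big(\sqrt{1-r/m}\;Z,\ M\log r\Big)+o(F^2).$$

For example, if $Z$ has $k$ equal non-zero singular values, then

$$\frac{f(r)}{F^2}=\Big(\sqrt{1-\frac rm}-\frac{\mu\log r}{\sigma\sqrt k}\Big)_+^2+o(1).$$

Here $V$ has rank at most $k+1$. Yet if $\sigma\sqrt k/(\mu\log m)\to\infty$, the relative error is $1-r/m+o(1)$, which is what copying rows of the data achieves.

### 2.3 Sparsity-Constrained NMF

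The sparseness of $0\neq x\in\mathbb R^d_+$ is

$$\operatorname{sp}(x)=\frac{\sqrt d-\|x\|_1/|x|}{\sqrt d-1}.$$

Following Heiler and Schnörr (2006), let $f_{\rm sp}(r)$ be the infimum in (2) subject to

$$s_w^{\min}\le\operatorname{sp}(W_{\bullet k})\le s_w^{\max},\qquad s_h^{\min}\le\operatorname{sp}(H_{k\bullet})\le s_h^{\max},\qquad k=1,\dots,r. \tag{3}$$

The parameters are fixed, with $0\le s^{\min}\le s^{\max}\le1$ and $s^{\min}<1$ for each factor. This includes problem (2) and the equality constraints of Hoyer (2004). For $0<s<1$ define

$$\psi(s)=\min_{t\in\mathbb R}\Big\{t+\frac{(\mathbb E(g-t)_+^2)^{1/2}}{1-s}\Big\}. \tag{4}$$

We treat two cases:

$$B=\begin{cases}M\log r&\text{if } s_w^{\max}=s_h^{\max}=1,\\ M\,\psi(s_w^{\max})\,\psi(s_h^{\max})&\text{if } s_w^{\max},s_h^{\max}\in(0,1).\end{cases} \tag{5}$$

**Theorem 2** *Let the assumptions of Section 2.1 hold, with $r\le m^{1-c}$ for a fixed $c\in(0,1)$. In either case of (5), for every $\eta>0$ there is $\kappa>0$ such that w.h.p.*

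$$|f_{\rm sp}(r)-D(Z,B)|\le\eta G+r^{-\kappa}M^2 .$$

At this accuracy, the reverse-convex lower bounds in (3) cost nothing. The convex upper bounds determine the error. The next result describes the solutions.

**Theorem 3** *In the setting of Theorem 2, assume $G\ge r^{-o(1)}M^2$. Let $(W,H)$ be feasible with $\|V-WH\|_F^2\le f_{\rm sp}(r)+o(G)$.*

*(a) We have $\|WH-\mu ee^\top-Y_B\|_F^2=o(G)$.*

*(b) Suppose also that $s_w^{\max}=s_h^{\max}=1$ and $\theta B\ge c_0G$ for a fixed $c_0>0$. Then for every $\delta>0$, the parts with*

$$1-\operatorname{sp}(W_{\bullet k}),\ \ 1-\operatorname{sp}(H_{k\bullet})\ \in\ [r^{-1/4-\delta},\,r^{-1/4+\delta}]$$

*carry a fraction $1-o(1)$ of the sum of the entries of $WH$.*

**Remark 4** *With $B=M\log r$, the conditions on $G$ and $\theta$ hold if $Z$ has $k=r^{o(1)}$ equal non-zero singular values and $\|Z\|_*\ge2B$. Indeed, then $\theta\ge s_1/2$ and $2B^2/k\le G\le4\theta B$. In terms of the effective support size $\|x\|_1^2/|x|^2$, statement (b) says that a typical part involves a fraction $r^{-1/2+o(1)}$ of the features and of the samples.*

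### 2.4 White Noise

For white noise we can examine the regime in which the explained variance $\Gamma(r)=\|Z\|_F^2-f(r)$ is too small to be resolved by Theorem 1.

**Theorem 5** *Let $Z$ have independent $\mathcal N(0,\sigma^2)$ entries. Assume $\sigma=o(\mu)$, $m\le n=O(m)$, $r\to\infty$ and $r=o(m)$. Put $r_*=\mu\sqrt m/\sigma$.*

*(a) If $r\log m=o(r_*)$, then $\Gamma(r)=(1+o(1))\,\sigma^2r(\sqrt m+\sqrt n)^2$. This asymptotic value is attained by factors whose sparseness tends to zero uniformly.*

*(b) If $r/r_*\to\infty$, then $\Gamma(r)=(1+o(1))\,\sigma^2rn$. For every $\delta>0$, in any factorization with error at most $f(r)+o(\sigma^2rn)$, all but $o(r)$ parts have a factor of sparseness at least $1-\delta$.*

For square matrices, the variance explained per basis function thus falls by a factor of four as sparsity sets in.

## 3. Sparseness Cones and Random Rotations

In this section we bound the correlation between a non-negative rank-one matrix and a *rotated* matrix. By this we mean $U\Sigma O^\top$ with $\Sigma\ge0$ deterministic and diagonal. The matrices $Z$, $Y_B$ and $R$ are rotated.

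### 3.1 Probabilistic Tools

For a bounded set $T$ containing $0$, let

$$\omega(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle,\qquad \operatorname{rad}T=\sup_{u\in T}|u|.$$

If $A$ is a standard Gaussian matrix and $T,T'$ contain $0$, Chevet's inequality (Gordon, 1985) states that

$$\mathbb E\sup_{u\in T,v\in T'}u^\top Av\le\omega(T)\operatorname{rad}T'+\omega(T')\operatorname{rad}T. \tag{6}$$

This form follows from Slepian's lemma by comparing $u^\top Av+g_0|u||v|$ with $|v|\langle g,u\rangle+|u|\langle g',v\rangle$.

If $\Phi$ is $L$-Lipschitz on $SO(m)\times SO(n)$ in the Frobenius metric, then (Meckes, 2019, Theorem 5.17)

$$\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2\exp\big(-(m-2)t^2/(24L^2)\big). \tag{7}$$

**Lemma 6** *(a) Let $Y$ be rotated, $\sigma_Y=\|Y\|_F/\sqrt{mn}$, and $|u|,|v|\le1$. Then $\|u^\top Yv\|_{L^q}\le q\sigma_Y$ for even $q$. In particular, $\mathbb E\exp(|u^\top Yv|/(C\sigma_Y))\le C$ if $Y\ne0$.*

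*(b) If $\xi$ is uniform on the unit sphere of $\mathbb R^m$ and $d\in\mathbb R^m$, then $\|m\sum_l d_l\xi_l^2-\sum_l d_l\|_{L^4}\le C|d|$.*

**Proof** A coordinate of $\xi$ has $q$-th moment at most $(q/m)^{q/2}$. Conditioning on $O$ bounds the $q$-th moment in (a) by $(q/m)^{q/2}\mathbb E|\Sigma O^\top v|^q$. By Jensen's inequality, the last expectation is at most $(q/n)^{q/2}\|\Sigma\|_F^q$.

For (b), write $g=|g|\xi$ and let $\bar d$ be the mean of the $d_l$. Then

$$\sum_l(d_l-\bar d)(g_l^2-1)=\frac{|g|^2}{m}\Big(m\sum_ld_l\xi_l^2-\sum_ld_l\Big).$$

The left side has $L^4$-norm at most $C|d|$. The factors on the right are independent, and the first has $L^4$-norm at least one. ■

### 3.2 Gaussian Width of the Sparseness Cones

For $u\in\mathbb R^d$ put $\Lambda(u)=d|u|^2$. A probability vector with $\operatorname{sp}(u)\le s<1$ satisfies $\Lambda(u)\le(1-s)^{-2}$.

**Lemma 7** *(a) Let $T\subset\mathbb R^m$ consist of $0$ and the probability vectors with $\Lambda(u)\le(1-s)^{-2}$, where $0<s<1$. Then $\omega(T)\le\psi(s)+m^{-1/2}$.*

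*(b) Let $P$ be an orthogonal projection with diagonal $v$, and let $L\ge0$, $\alpha>0$. For*

$$T=\{u\ge0:\ e^\top u\le1,\ \Lambda(u)\le \exp(L),\ \langle u,v\rangle\le\alpha\}$$

*we have $\omega(PT)\le\sqrt{2\alpha(L+1)}$.*

**Proof** For a probability vector, $\langle g,u\rangle\le t+|u|\,|(g-te)_+|$. Taking expectations bounds the expected supremum over these vectors by $\psi(s)$. That supremum is at least $e^\top g/m$, so adding the point $0$ costs at most $m^{-1/2}$.

For (b), let $\lambda>0$ and $z=\lambda Pg-\lambda^2v/2$. Then $\mathbb E\exp(z_i)=1$. Since $x_+^2\le\exp(x)$, we have $\mathbb E|(z-Le)_+|^2\le m\exp(-L)$. From $\langle u,z\rangle\le L+|u|\,|(z-Le)_+|$ we obtain $\mathbb E\sup_T\langle u,z\rangle\le L+1$. Hence $\omega(PT)\le(L+1)/\lambda+\lambda\alpha/2$, and we minimize over $\lambda$. ■

### 3.3 Correlation with a Rotated Matrix

For a rotated matrix $R$ and bounded sets $T,T'$ containing $0$, define

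$$\operatorname{cor}(T,T')=\sqrt{mn}\sup_{u\in T,v\in T'}u^\top Rv .$$

**Proposition 8** *If $\|R\|\le\theta$, $\|R\|_F\le F$ and $m$ is large, then*

$$\mathbb E\operatorname{cor}(T,T')\le(\theta+5Fm^{-1/4})\,\omega(T)\omega(T')+6F\big(\omega(T)\operatorname{rad}T'+\omega(T')\operatorname{rad}T\big).$$

**Proof** Let $\Sigma$ be a $k\times k$ diagonal matrix with $k<m$ and $\|\Sigma\|_F\le F$. Let $A_1\in\mathbb R^{m\times k}$ and $A_2\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices, and put $T''=\Sigma A_2^\top T'$. Applying (6) to $T'$ and the image of the unit ball under $\Sigma$ gives

$$\mathbb E\operatorname{rad}T''\le\|\Sigma\|\,\omega(T')+F\operatorname{rad}T'.$$

Moreover, $\mathbb E\,\omega(T'')=\mathbb E|\Sigma g|\cdot\omega(T')\le F\omega(T')$. Applying (6) to $T,T''$, conditionally on $A_2$, yields

$$\mathbb E\sup u^\top A_1\Sigma A_2^\top v\le\|\Sigma\|\,\omega(T)\omega(T')+F\big(\omega(T)\operatorname{rad}T'+\omega(T')\operatorname{rad}T\big). \tag{8}$$

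We pass to rotations by polar decomposition (cf. Tropp, 2012). In $A_1=U_1(A_1^\top A_1)^{1/2}$ the two factors are independent, and $U_1$ is distributed as $k$ columns of $U$. The mean of the second factor is $\gamma I$, where $\gamma$ is the mean of a uniformly chosen singular value of $A_1$. That value has second moment $m$ and fourth moment $m(m+k+1)$. Hölder's inequality gives $\gamma\ge m/\sqrt{m+k+1}$.

The same argument applies to $A_2$, and the supremum in (8) is convex in each matrix. By Jensen's inequality, a group of $k$ singular values of $R$ therefore contributes to $\mathbb E\operatorname{cor}(T,T')$ at most $(m+k+1)/m\le2$ times the right side of (8).

Use one group for the largest $\lceil\sqrt m\rceil$ singular values, for which the factor is $1+O(m^{-1/2})$. Use two groups for the others, which are at most $Fm^{-1/4}$. Adding the three bounds proves the claim. ■

## 4. Constructing Factorizations

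We now prove the upper bounds in Theorems 1 and 2. The parts are non-negative functions of random projections of the singular vectors.

### 4.1 Non-Negative Random Features

Let $\varphi,\chi\ge0$ be bounded functions with $\mathbb E\varphi(g)=\mathbb E\chi(g)=1$. Put $J(x)=\mathbb E\varphi(g)\chi(g')$, where $g,g'$ are jointly Gaussian with correlation $x$. We say that the pair has *slope* $b$ if

$$|J(x)-1-bx|\le C(bx)^2\exp(2b|x|),\qquad |x|\le1, \tag{9}$$

where $C$ and $1/b$ remain bounded along the sequence of problems.

**Lemma 9** *Fix a small $\eta>0$. In each case of (5), for large $r$ there is a pair with slope $b\ge(1-2\eta)B/M$ and $\|\varphi\|_\infty\|\chi\|_\infty\le r^{1-\eta}$. In the second case the functions are fixed and Lipschitz, with*

$$\mathbb E\varphi^2<(1-s_w^{\max})^{-2},\qquad \mathbb E\chi^2<(1-s_h^{\max})^{-2}.$$

**Proof** In the first case choose $t$ with $\rho:=\mathbb P(g>t)=r^{-(1-\eta)/2}$, and let $\varphi=\chi=\rho^{-1}1_{(t,\infty)}$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). Thus

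$$J'(x)=\frac{b}{\sqrt{1-x^2}}\exp\Big(\frac{t^2x}{1+x}\Big),\qquad b=\frac{\exp(-t^2)}{2\pi\rho^2}.$$

The Gaussian tail estimates give $t^2\le b=(1-\eta+o(1))\log r$. For $|x|\le1/2$ we have $|J'(x)-b|\le Cb^2|x|\exp(2b|x|)$, and integration gives (9). For $|x|>1/2$, inequality (9) follows from $0\le J\le1/\rho\le\exp(b)$.

In the second case, the function minimized in (4) tends to infinity as $t\to\pm\infty$. At a minimizer its derivative vanishes. This says that $\varphi_0=(g-t)_+/\mathbb E(g-t)_+$ satisfies

$$\mathbb E\varphi_0^2=(1-s)^{-2},\qquad \mathbb E\,g\varphi_0=\psi(s)>0.$$

Truncate $\varphi_0$ at a high level, renormalize, and mix it slightly with the constant $1$. This makes the second moment strictly smaller and changes $\mathbb E\,g\varphi_0$ arbitrarily little. Do this for both factors. The Hermite expansion gives $|J(x)-1-bx|\le x^2\|\varphi\|_{L^2}\|\chi\|_{L^2}$ with $b=\mathbb E\,g\varphi\cdot\mathbb E\,g\chi$. ■

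**Proposition 10** *Let $(\varphi,\chi)$ have slope $b$. Let $Y$ be rotated with $\|Y\|_F\le F$ and $\|Y\|_*\le(1-\eta)bM$. Let $A$ be a deterministic $m\times m$ matrix whose rows have norm at most one. There is a random sum $X$ of $N$ non-negative parts whose conditional mean $\bar X$ given $(U,O)$ satisfies*

$$\mathbb E\|\bar X-\mu ee^\top-AY\|_F^2\le C\frac{\|Y\|_F^4}{M^2},\qquad \mathbb E\|X-\bar X\|_F^2\le CM^2\frac{\|\varphi\|_\infty\|\chi\|_\infty}{N}.$$

*The constant may depend on $\eta$.*

**Proof** Let $d_1,\dots,d_m$ be the singular values of $Y$. Define $x_i,y_j\in\mathbb R^m$ by

$$(x_i)_l=\sqrt{\frac{md_l}{bM}}\,(AU)_{il},\qquad (y_j)_l=\sqrt{\frac{nd_l}{bM}}\,O_{jl}.$$

Then $\mu b\langle x_i,y_j\rangle=(AY)_{ij}$. Each vector has expected squared norm at most $1-\eta$. By Lemma 6(b), its norm exceeds one with probability at most $C\|Y\|_F^4/M^4$. Replace every such vector by zero. Then extend each of the $m+n$ vectors to a unit vector $\hat x_i$ or $\hat y_j$, using an additional coordinate of its own.

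With independent standard Gaussian vectors $g_1,\dots,g_N$, put

$$X_{ij}=\frac\mu N\sum_{k=1}^N\varphi(\langle\hat x_i,g_k\rangle)\,\chi(\langle\hat y_j,g_k\rangle). \tag{10}$$

We have $\bar X_{ij}=\mu J(\langle\hat x_i,\hat y_j\rangle)$. If neither vector was replaced, (9) gives

$$|\bar X_{ij}-\mu-(AY)_{ij}|\le C\mu^{-1}(AY)_{ij}^2\exp(2|(AY)_{ij}|/\mu).$$

By Lemma 6(a) and $\sigma_Y=o(\mu)$, the right side has second moment at most $C\sigma_Y^4/\mu^2$. If a vector was replaced, the error is $|(AY)_{ij}|$. By Cauchy–Schwarz, this event also contributes at most $C\sigma_Y^4/\mu^2$. Summing over $i,j$ proves the first bound.

The conditional variance of $X_{ij}$ is at most $\mu\bar X_{ij}\|\varphi\|_\infty\|\chi\|_\infty/N$, and $\mathbb E\bar X_{ij}\le C\mu$. This proves the second bound. ■

### 4.2 Meeting the Sparsity Constraints

The lower bounds in (3) can be met without changing the product.

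**Lemma 11** *Fix $s<1$. For large $m$, every non-zero $w\in\mathbb R^m_+$ with $\operatorname{sp}(w)<s$ is a sum of at most $C(s)$ non-negative vectors of sparseness exactly $s$.*

**Proof** Partition the coordinates into a bounded number of blocks of size at most $(1-s)^2m$. Each non-zero restriction $w_l$ of $w$ to a block has sparseness at least $s$. By continuity, $\operatorname{sp}(w_l+t_lw)=s$ for some $t_l\ge0$. These vectors sum to a positive multiple of $w$, and we rescale. ■

**Proof of the upper bound in Theorem 2** Take the pair from Lemma 9, $A=I$ and $Y=(1-3\eta)Y_B$. By (1),

$$\|Z-Y\|_F^2\le D(Z,B)+3\eta G,\qquad \|Y\|_F^2\le G.$$

Apply Proposition 10 with $N=\lfloor r/C\rfloor$, leaving room for Lemma 11 on both factors.

In the second case of (5), discard each term of (10) that violates an upper bound in (3). To estimate the effect, condition on $(U,O)$. The matrix with rows $\hat x_i$ has squared operator norm at most $1+m\|Y\|_F/(bM)$. Hence the averages over $i$ of $\varphi(\langle\hat x_i,g\rangle)$ and of its square are functions of $g$ with squared Lipschitz constant at most $C\beta$, where $\beta=\|Y\|_F/M+1/m$. Their means are $1$ and $\mathbb E\varphi^2$. The same holds for $\chi$.

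By the strict inequalities in Lemma 9 and Gaussian concentration, a term is discarded with probability at most $C\exp(-1/(C\beta))\le C\beta^2$. The functions are bounded, so $\bar X$ changes by at most $CM\beta^2$ in Frobenius norm. The variance bound remains valid.

In both cases, therefore,

$$\|\bar X-\mu ee^\top-Y\|_F=O_P(G/M+M/m),$$

and the conditional variance is $O_P(M^2r^{-\eta})$. Since $\|Z-Y\|_F\le F=o(M)$ and $G\le F^2$, some realization of the $g_k$ has error at most

$$D(Z,B)+(3\eta+o(1))G+O_P(M^2r^{-\eta}).$$

Drop zero parts and apply Lemma 11. If fewer than $r$ parts remain, divide one into equal copies. The case $X=0$ is a limit of feasible products. Renaming $\eta$ finishes the proof. ■

### 4.3 Ranks Proportional to the Dimension

**Proof of the upper bound in Theorem 1** By passing to subsequences, assume $r/m\to\vartheta$. If $\vartheta=0$, the preceding proof applies, since it did not use $r\le m^{1-c}$ and $M^2r^{-\eta}=o(F^2)$.

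Let $\vartheta>0$. Choose fixed integers $d,\ell$, with $d$ odd and $\vartheta-\eta<d/\ell<\vartheta$, and put $\tau=1-d/\ell$. Divide the rows into blocks of size $\ell$. On each block, let $\Pi$ project onto the $d$ lowest real Fourier modes. Treat the fewer than $\ell$ remaining rows as blocks of size one, on which $\Pi$ is the identity. Then $\Pi e=e$, and the rows of $A=(I-\Pi)/\sqrt\tau$ have norm at most one.

On each block, the range of $\Pi$ has a fixed basis of positive vectors whose cone contains $e$ in its relative interior. A block of a column of $\eta\mu ee^\top+\Pi Z$ lies in this cone unless the corresponding block $z$ of $Z$ has $|z|>\mu/C$. In that event, replace the block by $\eta\mu e$. The expected squared change per block is at most $C\,\mathbb E|z|^4/\mu^2=o(\sigma^2)$. We obtain a sum $X_1$ of $\operatorname{rank}\Pi$ non-negative parts with

$$\mathbb E\|X_1-\eta\mu ee^\top-\Pi Z\|_F^2=o(F^2).$$

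A constant fraction of the $r$ parts is still available. Let $Y$ be the point nearest to $\sqrt\tau Z$ in the nuclear-norm ball of radius $(1-4\eta)M\log r$. Proposition 10, with background $(1-\eta)\mu$, uses the remaining parts to give $X_2$ with

$$\mathbb E\|X_2-(1-\eta)\mu ee^\top-AY\|_F^2=o(F^2).$$

Up to these two errors, $V-X_1-X_2$ equals $A(\sqrt\tau Z-Y)$. The norm of this matrix has second moment at most $\|\sqrt\tau Z-Y\|_F^2$. It is $CF$-Lipschitz in $(U,O)$, so by (7) its fluctuations are $o(F)$. Finally,

$$\|\sqrt\tau Z-Y\|_F^2\le D\big(\sqrt{1-r/m}\,Z,\,M\log r\big)+O(\sqrt\eta)F^2,$$

with an absolute implied constant. Let $\eta\to0$. ■

## 5. Optimality

This section proves the matching lower bounds and Theorem 3. The residual of soft thresholding serves as a test matrix for all factorizations at once.

### 5.1 The Mass of a Factorization

Call a non-negative factorization $X=WH$ *admissible* if $\tilde X=X-\mu ee^\top$ has $\|\tilde X\|_F\le3F$. This condition does not involve $(U,O)$. All other factorizations have error greater than $4F^2$ and can be ignored. Write

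$$X=\mu mn\sum_k\nu_kp_kq_k^\top$$

with probability vectors $p_k,q_k$ and *masses* $\nu_k>0$. The $k$-th part has Frobenius norm $M\nu_k\sqrt{\Lambda(p_k)\Lambda(q_k)}$. Parts have non-negative inner products with one another, so for large $m$

$$\sum_k\nu_k^2\Lambda(p_k)\Lambda(q_k)\le\|X\|_F^2/M^2\le2. \tag{11}$$

For $v\in[0,1]^m$, evaluating $v^\top Xe$ gives

$$\Big|\sum_k\nu_k\langle p_k,v\rangle-\frac{e^\top v}{m}\Big|\le\frac{3F}{M}. \tag{12}$$

The same holds for the $q_k$. In particular, $\sum_k\nu_k=1+o(1)$.

Define $a_k,a_k'\ge0$ by $\Lambda(p_k)=r^{a_k}$ and $\Lambda(q_k)=r^{a_k'}$. Fix a small $\eta>0$, and call a part *regular* if $a_k+a_k'\le1+\eta$. Let $X_{\rm irr}$ be the sum of the other parts.

**Lemma 12** *The irregular parts have total mass at most $\sqrt2\,r^{-\eta/2}$. If $R$ is rotated, $\|R\|_F\le F$, and $P,Q$ are fixed orthogonal projections, then*

$$\mathbb E\sup\,\langle PRQ,X_{\rm irr}\rangle\le CFMr^{-\eta/4},$$

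*where the supremum is over admissible factorizations.*

**Proof** The first statement follows from (11) and Cauchy–Schwarz. It gives $|X_{\rm irr}|_1\le\sqrt2\,\mu mn\,r^{-\eta/2}$. Since $0\le X_{\rm irr}\le X$, also $\|X_{\rm irr}\|_F\le2M$. By Hölder's inequality,

$$\langle PRQ,X_{\rm irr}\rangle\le|PRQ|_4\,|X_{\rm irr}|_1^{1/2}\,\|X_{\rm irr}\|_F^{1/2}.$$

Lemma 6(a) gives $\mathbb E|PRQ|_4\le4\sigma(mn)^{1/4}$. ■

We sort the regular parts using the sets

$$T_i=\{u\in\mathbb R^m_+:\ e^\top u\le1,\ \Lambda(u)\le r^{i\eta}\},\qquad i\ge1,$$

and their counterparts $T_j'\subset\mathbb R^n$. Assign to a regular part the least $i,j$ with $p_k\in T_i$ and $q_k\in T_j'$. Then

$$i\eta\le a_k+\eta,\qquad j\eta\le a_k'+\eta,\qquad (i+j)\eta\le1+3\eta. \tag{13}$$

Only a bounded number of pairs $(i,j)$ occurs.

### 5.2 Ranks up to $m^{1-c}$

**Proof of the lower bound in Theorem 2** Let $R=Z-Y_B$. By (1),

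$$\|V-X\|_F^2=D(Z,B)+2\big(\theta B-\langle R,\tilde X\rangle\big)+\|\tilde X-Y_B\|_F^2. \tag{14}$$

It remains to bound $\langle R,\tilde X\rangle$. The background contributes $\langle R,\mu ee^\top\rangle=O_P(M\sigma)$, which is negligible.

Consider the first case of (5). Take $\eta$ so small that $r^{1+3\eta}\le m^{1-c/2}$. For a pair satisfying (13), both sets have radius at most $m^{-c/4}$. Moreover, $\operatorname{cor}(T_i,T_j')$ is $CFr^{(1+3\eta)/2}$-Lipschitz in $(U,O)$. Proposition 8, Lemma 7(b) with $P=I$ and $\alpha=1$, and (7) show that w.h.p., for all these pairs,

$$\operatorname{cor}(T_i,T_j')\le(1+o(1))\,2\theta\eta\sqrt{ij}\,\log r+Fm^{-c/5}.$$

A part of mass $\nu_k$ contributes at most $M\nu_k$ times this quantity. With Lemma 12, there is $\kappa>0$ such that w.h.p. every admissible factorization satisfies

$$\langle R,\tilde X\rangle\le(1+o(1))\,\theta B\sum_{k\ \rm regular}2\nu_k\sqrt{(a_k+\eta)(a_k'+\eta)}+r^{-\kappa}M^2. \tag{15}$$

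By the arithmetic-geometric mean inequality, the sum is at most $1+3\eta+o(1)$.

In the second case of (5), all $p_k$ and $q_k$ belong to the two sets of Lemma 7(a). The same argument, applied to this single pair of sets, gives

$$\langle R,\tilde X\rangle\le(1+o(1))\theta B+r^{-\kappa}M^2 .$$

In both cases, (14) and $2\theta B\le G$ give the claim after adjusting $\eta$ and $\kappa$. ■

**Proof of Theorem 3** Now $r^{-\kappa}M^2=o(G)$ for every $\kappa>0$. By Theorem 2, the left side of (14) is $D(Z,B)+o(G)$. The preceding proof shows that $\theta B-\langle R,\tilde X\rangle\ge-o(G)$. Hence the last two terms of (14) are both $o(G)$, which proves (a).

Under the assumptions of (b), it follows that $\langle R,\tilde X\rangle=(1+o(1))\theta B$. The sum in (15) is therefore at least $1-o(1)$. Using $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$, we obtain

$$\sum_{k\ \rm regular}\nu_k\Big[(1+\eta-a_k-a_k')+\big(\sqrt{a_k+\eta}-\sqrt{a_k'+\eta}\big)^2\Big]\le3\eta+o(1).$$

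Both terms in brackets are non-negative, and the irregular mass tends to zero. As $\eta$ is arbitrary, the mass concentrates at $(a_k,a_k')=(1/2,1/2)$. Near this point,

$$1-\operatorname{sp}(p_k)=\frac{\sqrt{m/\Lambda(p_k)}-1}{\sqrt m-1}=(1+o(1))\,r^{-a_k/2},$$

and likewise for $q_k$. ■

### 5.3 All Ranks

When $r$ is close to $m$, parts supported on very few rows or columns matter. We remove them by projection. For a probability vector $p\in\mathbb R^m$ and an integer $K$, let $p^\circ=\lfloor Kp\rfloor/K$, rounded entrywise. Then

$$0\le p-p^\circ\le p,\qquad |p-p^\circ|^2\le1/K, \tag{16}$$

and $p^\circ$ takes at most $\binom{m+K}{K}\le(m+1)^K$ values.

**Proof of the lower bound in Theorem 1** Pass to a subsequence along which $r/m$ and $\log r/\log m$ converge. If the second limit is less than one, Theorem 2 applies. If $r/m\to1$, there is nothing to prove. We may therefore assume that $\log r\sim\log m$ and that $\tau=1-r/m$ is bounded away from zero.

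Let $B=M\log r$, and let $R,\theta$ be the residual and threshold for $\sqrt\tau Z$. Then

$$\|R\|_F^2=D(\sqrt\tau Z,B),\qquad \sqrt\tau\,\langle Z,R\rangle=\|R\|_F^2+\theta B,\qquad \theta B\le F^2. \tag{17}$$

We may assume $\theta>0$. Set

$$K=\big\lceil\sqrt\eta\,(M/F)^2\log r\big\rceil=m^{o(1)}.$$

In this proof the constants $C$ do not depend on $\eta$.

*Step 1: Projections.* Consider a regular part of an admissible factorization. It satisfies $|p_k||q_k|\le m^{-(1-\eta)/2}$, so the shorter of its two vectors has squared norm at most $1/K$. Round the longer vector as in (16). Let $(u_k,v_k)$ be the pair $(p_k,q_k)$ with the rounded vector subtracted from the longer one. Thus $|u_k|^2,|v_k|^2\le1/K$.

Let $P$ project onto the orthogonal complement of $e$ and the rounded vectors in $\mathbb R^m$. Define $Q$ likewise in $\mathbb R^n$. Then

$$P\tilde XQ=\mu mn\sum_{k\ \rm regular}\nu_k(Pu_k)(Qv_k)^\top+PX_{\rm irr}Q. \tag{18}$$

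Each part contributes at most one rounded vector. Hence $\tau_1=\operatorname{tr}P/m$ and $\tau_2=\operatorname{tr}Q/n$ satisfy $\tau_1\tau_2\ge\tau-2/m$. The number of possible pairs $(P,Q)$ is at most

$$\big(2(n+1)^K\big)^r\le\exp(CKm\log r).$$

*Step 2: Types.* The *class* of a regular part is $(i,j,\alpha,\alpha')$. Here $i,j$ are as in (13), and $\alpha,\alpha'$ are the least positive multiples of $\eta$ bounding $\langle u_k,\operatorname{diag}P\rangle$ and $\langle v_k,\operatorname{diag}Q\rangle$. There are $O(\eta^{-4})$ classes. Round the total mass of each class up to a multiple $\bar\nu$ of $\eta^5$. By (12) and (16), summing over classes,

$$\sum\bar\nu\le1+C\eta,\qquad\sum\bar\nu\alpha\le\tau_1+C\eta,\qquad\sum\bar\nu\alpha'\le\tau_2+C\eta. \tag{19}$$

The *type* of the factorization consists of $P$, $Q$ and the rounded masses. For each type that occurs, let

$$\Phi=\sup\,\langle R,P\tilde XQ\rangle,$$

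taken over the admissible factorizations of that type. This is a supremum over a deterministic set.

*Step 3: The mean of $\Phi$.* For a given class, let $T$ consist of the $u\in T_i$ with $|u|^2\le1/K$ and $\langle u,\operatorname{diag}P\rangle\le\alpha$. Define $T'$ likewise. By Lemma 7(b) and (13),

$$\omega(PT)\,\omega(QT')\le(1+3\eta+o(1))\sqrt{\alpha\alpha'}\,\log r .$$

We also have

$$\omega(PT)\operatorname{rad}(QT')\le C\eta^{1/4}F/M. \tag{20}$$

Indeed, if $i\le4$, the left side is at most $C\sqrt{\eta\log r/K}$. If $i>4$, then $j\eta\le1-\eta$, so $\operatorname{rad}T'\le r^{-\eta/2}$ and the left side is $o(F/M)$. Inequality (20) also holds with the two sides exchanged.

Apply Proposition 8 to each class in (18), and Lemma 12 to the irregular parts. Using (19), Cauchy–Schwarz and $\theta B\le F^2$, we get

$$\mathbb E\Phi\le\sqrt{\tau_1\tau_2}\;\theta B+C\eta^{1/4}F^2 .$$

*Step 4: Uniformity.* Consider the three functions

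$$\Phi,\qquad \langle Z,PRQ\rangle,\qquad \|PRQ\|_F^2 .$$

Each is $C\theta F$-Lipschitz in $(U,O)$. For $\Phi$ this follows from $\|R\|\le\theta$ and $\|\tilde X\|_F\le3F$. For the others, change one occurrence of $U$ or $O$ at a time, and bound one factor $R$ in operator norm and the remaining factor $Z$ or $R$ in Frobenius norm.

Since $\mathbb E\,U^\top PU=\tau_1I$ and $\mathbb E\,O^\top QO=\tau_2I$, the last two functions have means $\tau_1\tau_2\langle Z,R\rangle$ and $\tau_1\tau_2\|R\|_F^2$. By (7) and a union bound over the $\exp(CKm\log r)$ types, w.h.p. all deviations from the means are at most

$$C\theta F\sqrt{K\log r}\le C\eta^{1/4}\theta B\le C\eta^{1/4}F^2 .$$

*Step 5: The bound.* For an admissible factorization put $\Xi=PRQ/\sqrt{\tau_1\tau_2}$. On the event of Step 4,

$$\begin{aligned}\|Z-\tilde X\|_F^2&\ge2\langle Z,\Xi\rangle-2\langle\tilde X,\Xi\rangle-\|\Xi\|_F^2\\&\ge2\sqrt{\tau_1\tau_2}\,\langle Z,R\rangle-2\theta B-\|R\|_F^2-C\eta^{1/4}F^2\\&\ge\|R\|_F^2-C\eta^{1/4}F^2 .\end{aligned}$$

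The last step uses (17) and $\tau_1\tau_2\ge\tau-2/m$. Let $\eta\to0$. ■

## 6. The Onset of Sparsity in White Noise

We finally prove Theorem 5. Its first part follows from a construction valid for every spectrum.

**Proposition 13** *Under the assumptions of Section 2.1, suppose $(s_1+\dots+s_{r-1})\log n=o(M)$. Let $Z_{r-1}$ be the truncation of $Z$ to its first $r-1$ singular values. Then w.h.p. $\mu ee^\top+Z_{r-1}$ has an exact NMF with $r$ parts, all of whose factors have sparseness $o(1)$.*

**Proof** The orthogonal discrete cosine matrix of order $r$ has first column $e/\sqrt r$ and entries bounded by $\sqrt{2/r}$. Let $\zeta_k\in\mathbb R^{r-1}$ be its $k$-th row without the first entry. Then $\sum\zeta_k=0$ and $\sum\zeta_k\zeta_k^\top=I$. Write $Z_{r-1}=U_1S_1O_1^\top$ and put

$$w_k=\sqrt{\frac M{rm}}\,e+U_1S_1^{1/2}\zeta_k,\qquad h_k=\sqrt{\frac M{rn}}\,e+O_1S_1^{1/2}\zeta_k .$$

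We have $\sum_kw_kh_k^\top=\mu ee^\top+Z_{r-1}$. The second summand of $w_k$ is uniform on a sphere of squared radius at most $2\operatorname{tr}S_1/r$. W.h.p. its entries are bounded, for all $k$, by $C\sqrt{\operatorname{tr}S_1\log n/(rm)}=o(\sqrt{M/(rm)})$. The same argument applies to $h_k$. ■

We use two standard facts. First, a $d\times d'$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt{d'}$, with Gaussian concentration (Davidson and Szarek, 2001). Second, together with the law of Marchenko and Pastur (1967), this gives $s_j=(1+o(1))\sigma(\sqrt m+\sqrt n)$ for $j=o(m)$.

**Proof of Theorem 5** For (a), Proposition 13 gives $\Gamma(r)\ge\sum_{j<r}s_j^2$. Since $\tilde X$ has rank at most $r+1$, also $\Gamma(r)\le\sum_{j\le r+1}s_j^2$.

For (b), copy the positive parts of $r-1$ rows of $V$, and fit the other rows by $\mu$. As $\sigma=o(\mu)$, this gives $\Gamma(r)\ge(1-o(1))\sigma^2rn$.

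For the converse, fix a small $\delta>0$ and consider an admissible factorization. Let $r_1$ be the number of parts having a factor of sparseness at least $1-\delta$. The other parts and the background have total nuclear norm at most $3M/\delta^2$. Hence

$$\sum_{j>r_1}s_j(\tilde X)\le3M/\delta^2. \tag{21}$$

Round *both* vectors of every part as in (16), with $K=\lfloor\delta m\rfloor$. Let $P,Q$ project onto the orthogonal complements of $e$ and the rounded vectors. Then

$$\|P\tilde XQ\|_*\le2\mu mn/K\le CM/\delta .$$

Put $Z'=Z-PZQ$, so that $\langle Z,\tilde X\rangle=\langle Z',\tilde X\rangle+\langle Z,P\tilde XQ\rangle$. Von Neumann's trace inequality and (21) give

$$\|Z\|_F^2-\|V-X\|_F^2=2\langle Z,\tilde X\rangle-\|\tilde X\|_F^2\le\sum_{j\le r_1}s_j(Z')^2+\frac{CM\|Z\|}{\delta^2}. \tag{22}$$

The last term is $O_P(\sigma^2r_*n)=o(\sigma^2rn)$.

For fixed $P,Q$, write

$$Z'=(I-P)ZQ+PZ(I-Q)+(I-P)Z(I-Q).$$

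The first two terms have orthogonal row spaces and orthogonal column spaces, so the operator norm of their sum is the larger of their norms. Both $I-P$ and $I-Q$ have rank at most $r+1$. Therefore $\mathbb E\|Z'\|\le\sigma(\sqrt n+C\sqrt r)$.

The function $(\sum_{j\le r_1}s_j(Z')^2)^{1/2}$ is 1-Lipschitz in $Z$ and is at most $\sqrt{r_1}\|Z'\|$. The number of triples $(P,Q,r_1)$ is at most

$$(r+1)\binom{n+K}{K}^{2r}\le\exp\big(Crn\,\delta\log(1/\delta)\big).$$

By Gaussian concentration and a union bound, w.h.p. the right side of (22) is at most

$$\sigma^2n\Big(r_1+Cr\sqrt{\delta\log(1/\delta)}+o(r)\Big)$$

for all admissible factorizations. Since $r_1\le r$ and $\delta$ is arbitrary, $\Gamma(r)\le(1+o(1))\sigma^2rn$.

A near-optimal factorization must consequently have $r_1/r\ge1-C\sqrt{\delta\log(1/\delta)}-o(1)$. As $r_1$ is non-decreasing in $\delta$, this gives $r_1=(1-o(1))r$ for each fixed $\delta$. ■

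## 7. Conclusion

For randomly oriented low-contrast data, in the regimes of Theorems 1 and 2, the optimal value of NMF is given by soft thresholding of singular values. The sparseness cones set the nuclear-norm radius. Without upper bounds on sparseness, and when this radius is binding as in Theorem 3, the optimum makes both factors as sparse as covering the background allows. Sparse factors thus arise even when the data contain no planted parts.

Several cases remain open. We have not treated contrast bounded away from zero, or an upper sparseness bound on only one factor. Theorem 2 determines the gain to relative accuracy only when $G\ge r^{-o(1)}M^2$, and Theorem 5 leaves open the window between $r_*/\log m$ and $r_*$. Finally, the results describe global and near-global optima. They do not say whether alternating or sequential cone programming methods reach them.
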